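# Diophantine Learning Rates of Classification Rules for Spike Train Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers of spike trains are trained on repeated trials, and plug-in rules are known to approach the Bayes risk as the number $L$ of trials grows. We ask whether, for a fixed pair of Poisson intensities, this convergence can be exponentially fast. If the intensities cross with a Lipschitz ratio, the rate is typically no better than $1/L$. If the ratio is constant on each of $k$ epochs, the answer depends on the arithmetic of the firing rates. The histogram rule converges exponentially exactly when one intensity exceeds the other on every epoch. For almost every crossing pair its mean excess risk is $\exp(-L^{1/(2k+1)+o(1)})$. A consistent kernel rule attains this exponent, and no rule improves it on a set of positive measure. The logarithm of the mean excess risk has no leading constant: after normalization it oscillates according to a limit law given by a random lattice. For two epochs and balanced classes, the upper and lower exponents are explicit functions of the irrationality exponent of the quotient of the log-ratios.

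## I. Introduction

A neuron, or a photon counter, reports a stimulus through a train of events whose number is itself random. The standard model for such data is the inhomogeneous Poisson process, and consistent classification rules for it were obtained in [1], [2]. Pawlak, Pabian and Rzepka [1] study exponential bounds for the Bayes risk as the recording time $T$ grows. For fixed $T$ they study the convergence of a kernel rule to the Bayes rule as the training size $L$ grows, and they leave its rate open. Their two limits suggest a question. *For a given pair of intensities, can the excess risk be exponentially small in $L$, and if not, what determines its size?*

Exponential learning is familiar in other settings. It holds for plug-in rules on a finite sample space [3]. It also holds, under regularity conditions, when the posterior probability stays away from $1/2$ [4], [5]. Recent work on universal learning [6], [7] sorts hypothesis classes into a few types, such as $e^{-L}$, $e^{-o(L)}$ and $o(L^{-1/2})$, according to their least favorable fixed distributions. None of these results determines the rate for a given pair of spiking processes.

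In this paper we answer the question for intensities whose ratio is constant on each of $k$ known epochs, the common baseline being arbitrary. Section II motivates this model by showing that a Lipschitz crossing typically excludes rates faster than $1/L$. In Section III we find the order of the logarithm of the mean excess risk of the histogram rule for every pair in the model. The decisive feature is the variable length of a train: rare trains with many spikes fall very close to the Bayes boundary. This leads to the exponent $1/(2k+1)$, to a limit law, and to exact formulas for two epochs. Section IV shows that a kernel rule attains the same exponent and that the exponent is optimal among all rules.

Our main tool is the correspondence between Diophantine approximation and flows on lattices, due to Dani [8] and, in the affine form needed here, to Kleinbock [9]. Marklof [10] used random lattices to describe the small-scale distribution of values of linear forms. Statistical rates that depend on continued fractions occur in the deconvolution problem of [11]. We are not aware of an earlier use of these ideas for learning curves.

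The letters $c,C$ denote positive constants that may depend on the intensities and priors and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$, and $(P)$ marks convergence in probability. Bounds involving $L$ are meant for all sufficiently large $L$. Also $\mathbb N=\{0,1,\dots\}$, $\log^+=\max(\log,0)$, and $\mathrm{Leb}$ is Lebesgue measure.

## II. Bayes Rule and Excess Risk

Let the label $Y$ equal $\omega_i$ with probability $\pi_i>0$, $i=1,2$. Given $Y=\omega_i$, the train $\mathbf X=[t_1,\dots,t_N;N]$ is a Poisson process on the fixed window $[0,T]$ with intensity $\lambda_i$. Throughout we assume the following.

**A1:** The functions $\lambda_1,\lambda_2$ are measurable, and $\delta\le\lambda_i\le1/\delta$ for some $\delta>0$.

Put $g(t)=\log(\lambda_1(t)/\lambda_2(t))$, $\tau_i=\int_0^T\lambda_i$ and $\gamma=\tau_1-\tau_2+\log(\pi_2/\pi_1)$. The posterior log-odds equal

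$$W(\mathbf X)=\sum_{l=1}^N g(t_l)-\gamma, \tag{1}$$

and the Bayes rule $\psi^*$ selects $\omega_1$ when $W\ge0$, see [1]. Its risk is $\mathbf R_T^*$.

A rule $\widehat\psi$ built from $L$ independent copies of $(\mathbf X,Y)$ has a conditional risk $\mathbf R_{L,T}$ given these data. The usual identity for the excess risk [12] reads

$$\mathbf R_{L,T}-\mathbf R_T^*=\pi_2\,\mathbb E_2\left[\,|e^{W(\mathbf X)}-1|\;\mathbf 1\big(\widehat\psi(\mathbf X)\ne\psi^*(\mathbf X)\big)\right], \tag{2}$$

where $\mathbb E_2$ averages over a test train from $\omega_2$. We study

$$\Delta_L=\mathbb E[\mathbf R_{L,T}]-\mathbf R_T^*,\qquad \mathcal E_L=-\log\Delta_L .$$

The first result shows that a gradual crossing of the intensities prevents fast learning, even if only one gain factor is unknown.

**Theorem 1.** Suppose that $g$ is Lipschitz on an interval on which it takes both signs. There is $u_0>0$ such that, for every rule and almost every $u\in[-u_0,u_0]$, the pair $(e^u\lambda_1,\lambda_2)$ has $\limsup_L L\Delta_L>0$.

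The proof is given in Appendix A. We therefore turn to ratios that change by steps.

**A2:** There is a known partition of $[0,T]$ into intervals $I_1,\dots,I_k$ of positive length such that $g(t)=g_j$ on $I_j$. The vector $g=(g_1,\dots,g_k)$ is nonzero.

Let $a_j=\int_{I_j}\lambda_1$, $b_j=\int_{I_j}\lambda_2$ and $\theta=(a,b)\in(0,\infty)^{2k}$, so that $g_j=\log(a_j/b_j)$. We number the epochs so that $g_k\neq0$. The open set of *crossing pairs* is

$$\Theta=\{\theta:\ \min_jg_j<0<\max_jg_j\}.$$

It is nonempty for $k\ge2$. "Almost every $\theta$" refers to Lebesgue measure, with the priors fixed.

Let $n\in\mathbb N^k$ be the vector of spike counts in the epochs, and put $\langle n\rangle=1+\sum_jn_j$. Under A2, formula (1) becomes $W(n)=g\cdot n-\gamma$. Given $n$, the spike times have the same law in both classes. Hence

$$\Delta_L=\sum_{n\in\mathbb N^k}w(n)\,e_L(n),\qquad w(n)=|\pi_1P_a(n)-\pi_2P_b(n)|. \tag{3}$$

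Here $P_a,P_b$ are products of Poisson laws, and $e_L(n)$ is the probability that the rule disagrees with $\psi^*$ on a test train with counts $n$.

We have $w=\max(\pi_1P_a,\pi_2P_b)(1-e^{-|W|})$. Also $m!\,k^{-m}\le\prod_j n_j!\le m!$ for $m=\sum_j n_j$. Therefore, whenever $W(n)\ne0$,

$$-\log w(n)=\langle n\rangle\log\langle n\rangle+\log^+\frac1{|W(n)|}+O(\langle n\rangle), \tag{4}$$

uniformly for $\theta$ in compact sets.

## III. The Histogram Rule: Bounds and Asymptotic Behavior

### A. Bounds for Every Pair

Throughout this section A2 holds. Let $L_i$ be the number of training trains from $\omega_i$. Let $\widehat a_j,\widehat b_j$ be the average counts in $I_j$ within the two classes, and set

$$\widehat g_j=\log\frac{\widehat a_j}{\widehat b_j},\qquad \widehat\gamma=\sum_j(\widehat a_j-\widehat b_j)+\log\frac{L_2}{L_1}. \tag{5}$$

Undefined or infinite estimates are replaced by zero. The *histogram rule* selects $\omega_1$ when $\widehat W(n)=\widehat g\cdot n-\widehat\gamma\ge0$.

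To each count vector with $W(n)\ne0$ we attach a cost, and we take the smallest one:

$$\kappa_L(n)=\langle n\rangle\log\langle n\rangle+\log^+\frac1{|W(n)|}+L\,\frac{W(n)^2}{\langle n\rangle^2},\qquad \Psi(L)=\min_{n\in\mathbb N^k:\,W(n)\ne0}\kappa_L(n). \tag{6}$$

The three terms account for the rarity of the test train, the smallness of the loss from a wrong decision, and the rarity of a misleading training set.

**Theorem 2.** For every pair satisfying A2, the histogram rule has $\mathcal E_L\asymp\Psi(L)$.

This reduces the rate to an arithmetical problem and settles when it is exponential.

**Theorem 3.** The histogram rule has the following properties.

(a) If all $g_j$ are positive, or all are negative, then $\mathcal E_L\asymp L$.

(b) In every other case $\mathcal E_L\le CL^{1/3}\log^{2/3}L$. This order is exact if $\inf\{|W(n)|:W(n)\ne0\}>0$.

(c) If $\pi_1$ and all $a_j,b_j$ are rational, then $\mathcal E_L\ge L^c$ for some $c>0$.

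Both theorems are proved in Appendix B. Part (a) includes the homogeneous and the proportional intensities considered in [1].

**Example 1.** Let $a=(2,1)$, $b=(1,2)$ and $\pi_1/\pi_2=\sqrt2$. Then $W(n)=(n_1-n_2+\frac12)\log2$, so the posterior probability stays away from $1/2$. Nevertheless $\mathcal E_L\asymp L^{1/3}\log^{2/3}L$. A hard margin is thus not enough for exponential convergence.

**Remark 1.** This section uses only the law of the counts. Its results therefore also apply to $k$ independent homogeneous neurons. They apply to arbitrary binned intensities with $a\ne b$ as well, provided $\mathbf R_T^*$ is read as the Bayes risk based on the counts.

### B. Typical Crossing Pairs

Write $\alpha=(g_1,\dots,g_{k-1})/g_k$, $\beta=-\gamma/g_k$ and $n'=(n_1,\dots,n_{k-1})$. Then $W(n)/g_k=n_k+\alpha\cdot n'+\beta$. For $Q\ge1$ we magnify the neighborhood of the Bayes boundary by forming

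$$\Lambda_\theta(Q)=\left\{\big(n'/Q,\ Q^{k-1}W(n)/g_k\big):\ n\in\mathbb Z^k\right\}. \tag{7}$$

This is an *affine lattice*, that is, a translate of a lattice of covolume one. Let $\rho_\theta(Q)$ be its covering radius, the largest distance from a point of $\mathbb R^k$ to $\Lambda_\theta(Q)$.

In the next two lemmas $S$ is a compact subset of $\Theta$ on which $g_k\ne0$.

**Lemma 1.** (a) For all $Q\ge1$ and $\rho>0$, $\ \mathrm{Leb}\{\theta\in S:\rho_\theta(Q)>\rho\}\le C\rho^{-k}$.

(b) For almost every $\theta\in\Theta$ we have $\rho_\theta(Q)\le\log Q$ for all large powers $Q$ of two, and

$$|W(n)|\ge c\,\langle n\rangle^{1-k}\log^{-2}(1+\langle n\rangle),\qquad n\in\mathbb N^k. \tag{8}$$

Define $x^\theta\in(0,\infty)^k$ by $x_j^\theta=1/\sum_{g_i>0}g_i$ if $g_j>0$, and $x_j^\theta=1/\sum_{g_i<0}|g_i|$ otherwise. Then $g\cdot x^\theta=0$.

**Lemma 2.** There is $C_0$ with the following property. If $\theta\in S$, $Q\ge1$, $\rho\ge\max(1,\rho_\theta(Q))$ and $D\ge C_0\rho$, then there exist $n^+,n^-\in\mathbb N^k$ such that

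$$\|n^\pm-DQx^\theta\|\le C\rho Q,\qquad n_j^\pm\asymp DQ\ \text{ for all }j,\qquad \pm W(n^\pm)\asymp\rho Q^{1-k}.$$

All constants are uniform on $S$.

Thus, up to logarithms, the smallest margin among trains with $Q$ spikes is $Q^{1-k}$. In (6) this sets $Q\log Q$ against $LQ^{-2k}$.

**Theorem 4.** For almost every $\theta\in\Theta$ the histogram rule satisfies

$$cL^{1/(2k+1)}\le\mathcal E_L\le CL^{1/(2k+1)}\log^2L. \tag{9}$$

Its conditional risk has a different exponent:

$$\frac{\log\big(-\log(\mathbf R_{L,T}-\mathbf R_T^*)\big)}{\log L}\to\frac1{2k}\quad(P). \tag{10}$$

We next describe $\mathcal E_L$ on its exact scale. Let $Q_L>1$ solve $Q^{2k+1}\log Q=L$, and put

$$s_L=Q_L\log Q_L=LQ_L^{-2k}\sim L^{1/(2k+1)}\left(\frac{\log L}{2k+1}\right)^{2k/(2k+1)}. \tag{11}$$

For $u\in\mathbb R^{k-1}$ let $x(u)=(u,-\alpha\cdot u)$. Let $\mathcal C$ be the open cone on which all coordinates of $x(u)$ are positive. It is nonempty because $x^\theta$ is of this form. With $v_j=1/(\pi_1a_j)+1/(\pi_2b_j)$, define

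$$f(u,y)=\sum_jx_j(u)+\frac{g_k^2\,y^2}{2\sum_jv_jx_j(u)^2},\qquad F_\theta(\Lambda)=\min\{f(u,y):(u,y)\in\Lambda,\ u\in\mathcal C\}. \tag{12}$$

The set $\mathcal C\times\mathbb R$ contains arbitrarily large balls, and the sublevel sets of $f$ in it are bounded. So the minimum is attained, and is positive, for every affine lattice $\Lambda$.

The space of affine lattices carries a unique probability measure invariant under $SL_k(\mathbb R)\ltimes\mathbb R^k$. Let $\boldsymbol\Lambda$ have this law.

**Theorem 5.** For almost every $\theta\in\Theta$ and every $z>0$, the histogram rule satisfies

$$\lim_{M\to\infty}\frac1{\log M}\sum_{L\le M}\frac1L\,\mathbf 1(\mathcal E_L\le z\,s_L)=\mathbf P\big(F_\theta(\boldsymbol\Lambda)\le z\big). \tag{13}$$

The limit lies strictly between $0$ and $1$. In particular, $\liminf\mathcal E_L/s_L=0$ and $\limsup\mathcal E_L/s_L=\infty$.

Note that $\mathcal E_L$ is a deterministic sequence. The randomness in (13) describes its oscillation along the axis $\log L$.

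**Example 2.** Let $k=2$. The maps $(u,y)\mapsto(ru,y/r)$ preserve the law of $\boldsymbol\Lambda$. A suitable choice of $r$ shows that $F_\theta(\boldsymbol\Lambda)$ is distributed as

$$\left(\frac{(|g_1|+|g_2|)^4}{2(v_1g_2^2+v_2g_1^2)}\right)^{1/5}\ \min_{(u,y)\in\boldsymbol\Lambda,\ u>0}\left(u+\frac{y^2}{u^2}\right).$$

Up to a scale factor, almost all crossing pairs with two epochs share one limit law.

### C. Two Epochs

For two epochs we can also treat individual pairs. We take $\gamma=0$, which holds when the classes have equal priors and equal mean numbers of spikes. Put $\xi=|g_1/g_2|$. If $\xi$ is rational, Theorem 3(b) gives the exact order.

For irrational $\xi$, the *irrationality exponent* $\mu\in[2,\infty]$ is the supremum of those $r$ for which $|\xi-p/q|<q^{-r}$ has infinitely many rational solutions.

**Theorem 6.** Let $k=2$, $g_1g_2<0$ and $\gamma=0$, and let $\xi$ be irrational. For the histogram rule,

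$$\liminf_{L\to\infty}\frac{\log\mathcal E_L}{\log L}=\frac1{2\mu+1},\qquad \limsup_{L\to\infty}\frac{\log\mathcal E_L}{\log L}=\frac{\mu-1}{3\mu-1}. \tag{14}$$

For $\mu=\infty$ these values are read as $0$ and $1/3$. The limit exists if and only if $\mu=2$, and it then equals $1/5$.

Lemmas 1 and 2 and Theorems 4–6 are proved in Appendix C.

**Example 3.** Suppose that a neuron fires on average $4$ and then $1$ spikes under one stimulus, and $2$ and then $3$ spikes under another, equally likely one. Here $\xi=\log2/\log3$. By Theorem 3 the mean excess risk decays faster than every power of $L$ and more slowly than every exponential. It equals $\exp(-L^{1/5+o(1)})$ if and only if $\log2/\log3$ has irrationality exponent $2$.

## IV. Nonparametric Classification Rules

### A. Kernel Classifiers

The histogram rule is generally inconsistent when A2 fails. A kernel rule removes this defect and keeps the exponent.

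Let $K$ be a symmetric probability density of bounded variation supported on $[-1,1]$, and let $K_h(t)=K(t/h)/h$. We use the aggregated intensity estimate of [1], without smoothing across the epoch boundaries:

$$\widehat\lambda_i(t)=\frac1{L_i}\sum_{l:\,Y_l=\omega_i}\int_{I_j}K_h(t-s)\,dN^{[l]}(s),\qquad t\in I_j. \tag{15}$$

Here $N^{[l]}$ is the counting process of the $l$-th training train. The kernel rule substitutes $\widehat g(t)=\log(\widehat\lambda_1(t)/\widehat\lambda_2(t))$ and the threshold $\widehat\gamma$ of (5) into (1). Undefined or infinite values are again replaced by zero.

**Theorem 7.** Let $h\to0$ and $Lh^2\to\infty$. Under A1 alone the kernel rule has $\Delta_L\to0$. If A2 also holds, then $\mathcal E_L\ge c\Psi(Lh^2)$. In particular, for $h=1/\log L$ and almost every $\theta\in\Theta$,

$$\Delta_L\le\exp\left[-c\,(L/\log^2L)^{1/(2k+1)}\right].$$

No smoothness of the baseline is required, because under A2 the biases of the two estimates cancel in their ratio.

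### B. Arbitrary Classifiers

A rule that ignores the data and guesses $\theta$ has no excess risk when the guess is right. As in the theory of superefficiency [13], a lower bound for all rules must therefore allow a small exceptional set.

Fix the priors and the shape $\lambda_2/b_j$ within each epoch, so that $\theta$ determines both intensities. The rule may know everything except $\theta$, and it may be randomized.

**Theorem 8.** Every sequence of classification rules has the following properties.

(a) For each compact $S\subset\Theta$ there are $C$ and $L_0$, independent of the rule, such that

$$\mathrm{Leb}\{\theta\in S:\ \mathcal E_L(\theta)\ge Ms_L\}\le CM^{-1/2},\qquad L\ge L_0,\quad 1\le M\le Q_L. \tag{16}$$

For almost every $\theta\in\Theta$ we have $\liminf\mathcal E_L/s_L<\infty$, and $\mathcal E_L\le s_L\log^3L$ for all $L$ outside a set of density zero.

(b) For every positive sequence $\eta_L\to0$, the pairs with $\Delta_L(\theta)>\eta_L/\sqrt L$ for infinitely many $L$ form a dense $G_\delta$ subset of $\Theta$.

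(c) If $\Delta_L(\theta)\to0$ for all $\theta\in\Theta$, then $\mathcal E_L(\theta)=o(L)$ for every $\theta\in\Theta$.

Theorems 7 and 8 are proved in Appendix D.

**Remark 2.** By (a), the scale $s_L$ of Theorem 5 is optimal, including its logarithmic factor. By (b), no rule can remove the exceptional null set from (9). By (c), no consistent rule learns even one crossing pair exponentially fast.

## V. Concluding Remarks

We have determined how fast the Bayes risk is approached for a fixed pair of Poisson spike train classes with a step ratio. Exponential convergence is lost as soon as the intensities cross. For almost every crossing pair it is replaced by a stretched exponential with the optimal exponent $1/(2k+1)$, and the finer behavior follows an orbit in the space of affine lattices.

The results are asymptotic and are driven by unusually long trains, so they should be most relevant when the mean counts are small. They also require known epoch boundaries. We have not determined the constant in Theorem 3(a), and we do not claim that the limit law of the histogram rule is the best possible one.

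## Appendix A

We first collect the statistical tools. For probability measures $\mathbf P,\mathbf P'$ with $\mathbf K=\mathrm{KL}(\mathbf P'\|\mathbf P)$ and any event $B$,

$$\mathbf P(B)+\mathbf P'(B^c)\ge\tfrac12e^{-\mathbf K}, \tag{17}$$

$$\mathbf P'(B)\ge\tfrac12\ \Longrightarrow\ \mathbf P(B)\ge\tfrac14e^{-2\mathbf K}. \tag{18}$$

The first is the Bretagnolle–Huber inequality [14, Lemma 2.6]. The second follows from the data processing bound $\mathbf K\ge\mathbf P'(B)\log(1/\mathbf P(B))-\log2$.

The divergence between two Poisson processes is $\int(\lambda'\log(\lambda'/\lambda)-\lambda'+\lambda)$. Suppose that the log-intensities and prior log-odds of two problems stay in a bounded range and differ by at most $d$. Then the laws of their training sets satisfy

$$\mathbf K\le CLd^2. \tag{19}$$

Let $\overline V$ be the centered average, over the training set, of the vectors

$$\big(\mathbf 1(Y=\omega_1),\ n\mathbf 1(Y=\omega_1),\ n\mathbf 1(Y=\omega_2)\big).$$

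These have exponential moments, so Bernstein's inequality gives $\mathbf P(\|\overline V\|\ge\epsilon)\le Ce^{-cL\epsilon^2}$ for $\epsilon\le1$. Near $\overline V=0$ the estimates (5) are smooth functions of $\overline V$, and at zero they equal $(g,\gamma)$. Hence the error $\epsilon_L=\max(\|\widehat g-g\|_\infty,|\widehat\gamma-\gamma|)$ obeys

$$\mathbf P(\epsilon_L\ge\epsilon)\le C\exp[-cL\min(\epsilon,1)^2], \tag{20}$$

uniformly over compact sets of $\theta$ and of the priors. Also

$$|\widehat W(n)-W(n)|\le\langle n\rangle\,\epsilon_L. \tag{21}$$

Finally, let $\overline\zeta$ be the average of $L$ independent copies of a centered variable with exponential moments and variance $\sigma^2>0$. Since $s_L\to\infty$ and $s_L/L\to0$, the moderate deviation theorem [15, Theorem 3.7.1] gives, for each $r>0$,

$$s_L^{-1}\log\mathbf P\left(\pm\sqrt{L/s_L}\;\overline\zeta\ge r\right)\to-\frac{r^2}{2\sigma^2}. \tag{22}$$

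**Proof of Theorem 1.** Let $J$ be the given interval, and choose $\eta>0$ with $[-\eta,\eta]\subset g(J)$. As $g$ is Lipschitz, the image under $g$ of Lebesgue measure on $J$ dominates a positive multiple of Lebesgue measure on $[-\eta,\eta]$.

Put $u_0=\eta/2$ and $\gamma(u)=e^u\tau_1-\tau_2+\log(\pi_2/\pi_1)$. Fix an integer $m\ge e^{u_0}\tau_1+1$ such that $m\eta/4\ge|\gamma(u)|+1$ for $|u|\le u_0$. On trains with $m$ spikes the log-odds are

$$W_u=\sum_lg(t_l)+um-\gamma(u),\qquad\text{and}\qquad \partial_uW_u\ge1.$$

Let $\epsilon=L^{-1/2}$ and $B=\{N=m,\ -2\epsilon/3\le W_u\le-\epsilon/3\}$. This event places $\sum_lg(t_l)$ in a subinterval of $[-3m\eta/4,3m\eta/4]$ of length $\epsilon/3$. The $m$-fold convolution of the indicator of $[-\eta,\eta]$ is bounded below there. So $B$ has probability at least $c\epsilon$ under $\omega_2$.

Suppose that $u$ and $u+\epsilon$ both lie in $[-u_0,u_0]$. On $B$ we have $W_{u+\epsilon}\ge\epsilon/3$, so the two Bayes rules disagree. Apply (17) and (19) to each test train in $B$ and integrate in (2). This gives

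$$\Delta_L(u)+\Delta_L(u+\epsilon)\ge c_1\epsilon^2=c_1/L.$$

A set of positive measure contains two points at any sufficiently small prescribed distance (Steinhaus). Therefore, for each $M$, the set of $u$ with $\Delta_L(u)<c_1/(2L)$ for all $L\ge M$ is null. ∎

## Appendix B

**Proof of Theorem 2.** Only finitely many $n$ have $\langle n\rangle\log\langle n\rangle$ below a given level, so $\Psi(L)\to\infty$.

By (21), a wrong decision at $n$ requires $\epsilon_L\ge|W(n)|/\langle n\rangle$, and this quotient is bounded. Hence (4) and (20) give

$$w(n)e_L(n)\le C\exp[-\langle n\rangle-c\kappa_L(n)]. \tag{23}$$

Summing over $n$ yields $\Delta_L\le Ce^{-c\Psi(L)}$.

For the converse, let $n$ attain $\Psi(L)$. Assume $W(n)>0$; the other case is the same with the signs reversed. Put

$$d=\frac{W(n)}{\langle n\rangle}+\frac M{\sqrt L},\qquad L\ge M^2.$$

Consider the problem with $b'=b$ and $a'=e^{-d}a$, and with priors chosen so that $\gamma'=\gamma+d$. Its decision function satisfies

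$$W'(n)=W(n)-d\langle n\rangle=-M\langle n\rangle/\sqrt L.$$

The new parameters lie in a compact set that does not depend on $n$, $L$ or $M$, and they differ from the old ones by $O(d)$. By (20) and (21) we can fix $M$ so large that $\widehat W(n)<0$ with probability at least $1/2$ in the new problem. Then (18) and (19) give

$$e_L(n)\ge c\exp[-CLW(n)^2/\langle n\rangle^2].$$

Together with (3) and (4), this shows that $\Delta_L\ge ce^{-C\Psi(L)}$. ∎

**Proof of Theorem 3.** (a) Here $|W(n)|/\langle n\rangle$ is bounded below on $\{W\ne0\}$, so $\Psi(L)\ge cL$. Any fixed $n$ with $W(n)\neq0$ gives $\Psi(L)\le CL$.

(b) There is a nonzero $x\ge0$ with $g\cdot x=0$. Rounding $Qx$ gives a count vector with $|W|\le C$. One more spike in $I_k$ changes $W$ by $g_k$. So one of these two vectors satisfies

$$n=Qx+O(1),\qquad |g_k|/2\le|W(n)|\le C. \tag{24}$$

Its cost is at most $C(Q\log Q+L/Q^2)$, and we take $Q=(L/\log L)^{1/3}$. If the nonzero margins are bounded below, then for every $n$ with $W(n)\ne0$,

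$$\kappa_L(n)\ge\langle n\rangle\log\langle n\rangle+cL/\langle n\rangle^2\ge cL^{1/3}\log^{2/3}L.$$

(c) Baker's theorem [16, Theorem 3.1] contains the following statement. For fixed positive rationals $r_j$, and rationals $\beta_j$ of height at most $B$ with $B\ge2$, the number $\beta_0+\sum_j\beta_j\log r_j$ is either zero or larger than $B^{-C}$ in modulus. We apply it to

$$W(n)=\tau_2-\tau_1+\log(\pi_1/\pi_2)+\sum_jn_j\log(a_j/b_j).$$

This gives $\kappa_L(n)\ge\langle n\rangle\log\langle n\rangle+cL\langle n\rangle^{-C}$, whose minimum exceeds a positive power of $L$. ∎

## Appendix C

**Proof of Lemma 1.** We have $\gamma=\sum_jb_j(e^{g_j}-1)+\log(\pi_2/\pi_1)$, and the coefficient of $b_k$ is nonzero. So $(\alpha,\beta,g_k,b_1,\dots,b_{k-1})$ is a smooth coordinate system on $\{g_k\ne0\}$. It therefore suffices to estimate measures in $(\alpha,\beta)$, on unit cubes.

(a) We may assume $\rho\ge k$. The dual of the lattice underlying (7) is

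$$\{(Q(p-q\alpha),\ qQ^{1-k}):\ p\in\mathbb Z^{k-1},\ q\in\mathbb Z\}.$$

By the transference theorem [17], the covering radius times the length of the shortest nonzero dual vector is at most $k/2$. If $\rho_\theta(Q)>\rho$, there is thus a nonzero dual vector shorter than $\epsilon=k/(2\rho)<1$. It must have $q\ne0$, because $Q\ge1$.

Hence, for some integer $1\le q<\epsilon Q^{k-1}$, every coordinate of $q\alpha$ lies within $\epsilon/Q$ of an integer. In a unit cube such $\alpha$ have measure at most $\epsilon Q^{k-1}(2\epsilon/Q)^{k-1}=2^{k-1}\epsilon^k$.

(b) The first claim follows from (a) and the Borel–Cantelli lemma, since $\sum_j j^{-k}<\infty$.

For fixed $\alpha$ and $n'$, the values of $\beta$ in a unit interval with $\mathrm{dist}(\alpha\cdot n'+\beta,\mathbb Z)<\epsilon$ have measure at most $2\epsilon$. Moreover,

$$\sum_{n'\in\mathbb N^{k-1}}\langle n'\rangle^{1-k}\log^{-2}(1+\langle n'\rangle)<\infty.$$

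Almost everywhere none of these distances vanishes. The Borel–Cantelli lemma and $\langle n'\rangle\le\langle n\rangle$ now give (8). ∎

**Proof of Lemma 2.** Choose a point of $\Lambda_\theta(Q)$ within distance $\rho$ of

$$(Dx_1^\theta,\dots,Dx_{k-1}^\theta,\ \pm2\rho\,\mathrm{sign}\,g_k),$$

and let $n\in\mathbb Z^k$ correspond to it. Then $|n_j-DQx_j^\theta|\le\rho Q$ for $j<k$, and

$$|g_k|\rho Q^{1-k}\le\pm W(n)\le3|g_k|\rho Q^{1-k}.$$

The identities $n_k=W(n)/g_k-\alpha\cdot n'-\beta$ and $g\cdot x^\theta=0$ give $|n_k-DQx_k^\theta|\le C\rho Q$. The entries of $x^\theta$ are bounded above and away from zero on $S$. For large $C_0$, all $n_j$ are therefore positive and of order $DQ$. ∎

**Proof of Theorem 4.** Take $\theta$ as in Lemma 1(b), and let $\ell=L^{1/(2k+1)}$. If $\langle n\rangle\ge\ell/\log L$, the first term of $\kappa_L(n)$ is at least $c\ell$. Otherwise, by (8), the last term is at least $cL\ell^{-2k}(\log L)^{2k-4}\ge c\ell$. Hence $\Psi(L)\ge c\ell$.

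Next apply Lemma 2 with a power of two $Q\asymp\ell$, with $\rho=\log Q$ and $D=C_0\rho$. It gives $\kappa_L(n^+)\le C(Q\log^2Q+LQ^{-2k})$. Now (9) follows from Theorem 2.

To prove (10), note that $\sqrt L\,x^\theta\cdot(\widehat g-g)$ has a nondegenerate normal limit. With probability tending to one we therefore have

$$\epsilon_L\le L^{-1/2}\log L,\qquad |x^\theta\cdot(\widehat g-g)|\ge L^{-1/2}/\log L. \tag{25}$$

On this event, (8) and (21) show that every wrongly decided $n$ has $\langle n\rangle\ge L^{1/(2k)-o(1)}$. By (4), the total weight of such vectors is at most $\exp(-L^{1/(2k)-o(1)})$.

Conversely, apply Lemma 2 with a power of two $Q\asymp L^{1/(2k)}$, with $\rho=\log Q$ and $D=\log^4L$. Since $Q^{1-k}\asymp QL^{-1/2}$, on the event (25) we get

$$\widehat W(n^\pm)=DQ\,x^\theta\cdot(\widehat g-g)+O(QL^{-1/2}\log^2L).$$

The first term has modulus at least $QL^{-1/2}\log^3L$. So $n^+$ and $n^-$ receive the same label, and one of them is wrongly decided. By (4), its weight is at least $\exp(-CQ\log^5L)$. ∎

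**Proof of Theorem 5.** By translation invariance, the expected number of points of $\boldsymbol\Lambda$ in a Borel set equals its volume. Call an affine lattice *regular* if it has no point $(u,y)$ with $u\in\partial\mathcal C$ or $y=0$. Then $\boldsymbol\Lambda$ is almost surely regular. The law of $F_\theta(\boldsymbol\Lambda)$ has no atoms, since the level sets of $f$ are null.

*Step 1: equidistribution.* Let $A_t(u,y)=(e^{-t}u,e^{(k-1)t}y)$ and $U_{\alpha,\beta}(u,y)=(u,y+\alpha\cdot u+\beta)$. Then $\Lambda_\theta(e^t)=A_tU_{\alpha,\beta}\mathbb Z^k$.

The flow $A_t$ is mixing on the space of affine lattices [9, Lemma 4.2]. By Birkhoff's theorem almost every affine lattice is *generic*, meaning that its forward orbit is equidistributed.

Let $H$ be the group of maps $h(u,y)=(Bu+yp+p',\ y/\det B)$, where $\det B>0$ and $p,p'\in\mathbb R^{k-1}$. As $t\to\infty$, the conjugate $A_thA_{-t}$ converges to the map $(u,y)\mapsto(Bu,y/\det B)$, which preserves the law of $\boldsymbol\Lambda$. Testing against continuous functions of compact support shows that $h\Lambda$ is generic whenever $\Lambda$ is.

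The Lie algebras of $H$ and of the group $\{U_{\alpha,\beta}\}$ are complementary, so $(h,\alpha,\beta)\mapsto hU_{\alpha,\beta}$ is a local diffeomorphism. By Fubini's theorem, $U_{\alpha,\beta}\mathbb Z^k$ is generic for almost every $(\alpha,\beta)$, and hence for almost every $\theta$. Fix such a $\theta$.

The times $t_L=\log Q_L$ satisfy $t_{L+1}-t_L\sim1/((2k+1)L)$. Draw $L$ from $\{1,\dots,M\}$ with probability proportional to $1/L$. Comparing Riemann sums with time averages, we obtain

$$(1/L,\ \Lambda_\theta(Q_L))\to(0,\boldsymbol\Lambda)\quad\text{in law as }M\to\infty. \tag{26}$$

*Step 2: continuity.* We claim that if $L\to\infty$ along a sequence for which $\Lambda_\theta(Q_L)$ converges to a regular $\Lambda$, then

$$\mathcal E_L/s_L\to F_\theta(\Lambda). \tag{27}$$

Write $Q=Q_L$. By (23), we can fix $R\ge1$ so that the terms of (3) with $\kappa_L(n)>Rs_L$ sum to at most $C\exp[-(F_\theta(\Lambda)+1)s_L]$. The remaining vectors satisfy $\langle n\rangle\le RQ$ and $|W(n)|\le R^{3/2}Q^{1-k}$. Their points in (7) lie in a fixed bounded set.

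We can write $\Lambda_\theta(Q)=h_L\Lambda$ with affine maps $h_L$ tending to the identity. The remaining vectors thus correspond to points $h_L(u,y)$, where $(u,y)$ ranges over a fixed finite subset of $\Lambda$. Enlarge this subset so that it contains a minimizer in (12).

For a point $(u,y)$ of the subset, the corresponding $n=n_L\in\mathbb Z^k$ satisfies

$$n/Q\to x(u),\qquad Q^{k-1}W(n)\to g_ky\ne0.$$

If $u\notin\mathcal C$, regularity implies that $n$ eventually has a negative entry, so it does not occur in (3). If $u\in\mathcal C$, then eventually $n\in\mathbb N^k$, and (4) gives

$$-s_L^{-1}\log w(n)\to\sum_jx_j(u).$$

It remains to evaluate $e_L(n)$. For any fixed $R'$, the event $Q^k\|\overline V\|>R'$ has probability at most $C\exp(-cR'^2s_L)$. Outside it, Taylor's formula gives, uniformly,

$$Q^{k-1}\widehat W(n)=g_ky+Q^k\overline\zeta+o(1).$$

Here $\overline\zeta$ is the training average of

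$$\zeta=\sum_jx_j(u)\left[\mathbf 1(Y=\omega_1)\frac{N(I_j)-a_j}{\pi_1a_j}-\mathbf 1(Y=\omega_2)\frac{N(I_j)-b_j}{\pi_2b_j}\right],$$

and $N(I_j)$ is the count of a training train in $I_j$. This variable is centered, with variance $\sum_jv_jx_j(u)^2$. Since $Q^k=\sqrt{L/s_L}$, taking $R'$ large and using (22) gives

$$-s_L^{-1}\log e_L(n)\to\frac{g_k^2y^2}{2\sum_jv_jx_j(u)^2}.$$

Each of the finitely many terms therefore equals $\exp[-(f(u,y)+o(1))s_L]$. This proves (27).

*Step 3: conclusion.* By Skorokhod's representation theorem, (26) can be realized with almost sure convergence. Then (27) yields (13).

The set $\{f<z\}$ has positive volume, so $\boldsymbol\Lambda$ meets it with positive probability. The closure of $\{f\le z\}$ is compact. The affine lattices that avoid it form a nonempty open set, which has positive probability. Hence the limit in (13) lies in $(0,1)$. ∎

**Proof of Theorem 6.** Here $|W(n)|=|g_2|\,|\xi n_1-n_2|$. Let $p_m/q_m$, $m\ge0$, be the continued fraction convergents of $\xi$, with $q_0=1$. We use the standard facts [18]

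$$\frac1{2q_mq_{m+1}}<\left|\xi-\frac{p_m}{q_m}\right|<\frac1{q_mq_{m+1}},\qquad \limsup_m r_m=\mu-1,\quad\text{where } r_m=\frac{\log q_{m+1}}{\log q_m}.$$

Put $\Phi(L)=\min_m\max\{q_m,\ L/(q_mq_{m+1})^2\}$, and note that $\Phi(L)\le L$.

We first show that $\Psi\ge c\Phi$. If $n_1=0$ and $W(n)\ne0$, then $\kappa_L(n)\ge cL$. If $n_1\ge1$, take the least $m$ with $n_1\le q_{m+1}/2$, so that $n_1>q_m/2$. The fraction $n_2/n_1$ either equals $p_m/q_m$ or differs from it by at least $1/(n_1q_m)\ge2/(q_mq_{m+1})$. In both cases $|\xi-n_2/n_1|\ge1/(2q_mq_{m+1})$. Since

$$|W(n)|/\langle n\rangle\ge c\min(1,|\xi-n_2/n_1|),$$

we obtain $\kappa_L(n)\ge c\Phi(L)$.

In the other direction, the choice $n=(q_m,p_m)$ gives

$$\Psi(L)\le C\left[q_m\log(2q_m)+\log(2q_{m+1})+L/(q_mq_{m+1})^2\right]. \tag{28}$$

If $\mu<\infty$, then $\log q_{m+1}\le C\log(2q_m)$, and so $\Psi(L)\le C\Phi(L)\log L$.

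Now let $L_m'=q_m^3q_{m+1}^2$ and $L_m''=q_m^2q_{m+1}^3$. Directly from the definition,

$$\Phi(L)=q_m\ \text{ on }[L_{m-1}'',L_m'],\qquad \Phi(L)=L/(q_mq_{m+1})^2\ \text{ on }[L_m',L_m''].$$

The quotient $\log\Phi(L)/\log L$ decreases on the first interval and increases on the second. Its values at $L_m'$ and $L_m''$ are $1/(3+2r_m)$ and $r_m/(2+3r_m)$. With Theorem 2 this proves (14) for finite $\mu$.

If $\mu=\infty$, then (28) still gives $\Psi\le C\Phi\log L$ at $L=L_m'$, so the lower limit is $0$. The upper limit is at least $1/3$ because $\Psi\ge c\Phi$, and at most $1/3$ by Theorem 3(b). ∎

## Appendix D

**Proof of Theorem 7.** For $t\in I_j$ put $\overline\lambda_i(t)=\int_{I_j}K_h(t-s)\lambda_i(s)\,ds$ and $\overline g=\log(\overline\lambda_1/\overline\lambda_2)$. For small $h$, at least half of the kernel mass lies in $I_j$, so $\overline\lambda_i\ge\delta/2$.

Given the labels, the process

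$$M_i(t)=\sum_{l:\,Y_l=\omega_i}\Big(N^{[l]}(t)-\int_0^t\lambda_i\Big)$$

is a compensated Poisson process. Since $K$ has bounded variation, integration by parts gives

$$\sup_t|\widehat\lambda_i(t)-\overline\lambda_i(t)|\le\frac C{L_ih}\sup_t|M_i(t)|.$$

Doob's inequality, applied to exponentials of $\pm M_i$, bounds the conditional probability of $\sup_t|M_i(t)|\ge L_i\epsilon$ by $2e^{-cL_i\epsilon^2}$ for $\epsilon\le1$. Also $L_i\ge\pi_iL/2$ outside an event of probability at most $Ce^{-cL}$. The bound on $\widehat\gamma$ in (20) does not use A2. Hence

$$\mathbf P\left(\max(\|\widehat g-\overline g\|_\infty,|\widehat\gamma-\gamma|)\ge\epsilon\right)\le C\exp[-cLh^2\min(\epsilon,1)^2]. \tag{29}$$

By Lebesgue's differentiation theorem, $\overline g\to g$ almost everywhere. Thus $\widehat W(\mathbf x)\to W(\mathbf x)$ in probability for almost every test train. Dominated convergence in (2) gives $\Delta_L\to0$.

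Under A2 we have $\overline g=g$ exactly. So (29) is (20) with $Lh^2$ in place of $L$, and (23) holds with the same substitution. This gives $\Delta_L\le C\exp[-c\Psi(Lh^2)]$. The last claim follows from the lower bound on $\Psi$ in the proof of Theorem 4. ∎

**Proof of Theorem 8.** Given the counts, the law of the spike times depends neither on the class nor on $\theta$. We may therefore regard the rule as a randomized function of the counts and the training labels. If $W_\theta(n)<0<W_{\theta'}(n)$, then (3), (17) and (19) give

$$\Delta_L(\theta)+\Delta_L(\theta')\ge\tfrac12\min\{w_\theta(n),w_{\theta'}(n)\}\exp(-CL\|\theta-\theta'\|^2), \tag{30}$$

uniformly on compact sets. We shall vary only $a_k$, for which

$$\partial W(n)/\partial a_k=n_k/a_k-1. \tag{31}$$

Each $\Delta_L$ is continuous in $\theta$, since the laws involved are continuous in total variation.

(a) By compactness and renumbering of the epochs, we may assume that $S$ is a box on which $g_k\ne0$. Let $Q=Q_L$ and $\rho=\eta M$, where $\eta\in(0,1)$ is a constant fixed below. Enlarging $C$ in (16), we may assume $\rho\ge1$.

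By Lemma 1(a), the parameters with $\rho_\theta(Q)>\rho$ have measure at most $C\rho^{-k}$. Let $G$ be the set of the other $\theta\in S$ that satisfy $\Delta_L(\theta)\le e^{-Ms_L}$.

Suppose that $\theta,\theta'\in G$ differ only in $a_k$, with

$$C_1Q^{-k}\le a_k'-a_k\le\sqrt\rho\,Q^{-k}. \tag{32}$$

Lemma 2 with $D=C_0\rho$ supplies $n$ with all $n_j\asymp\rho Q$ and $-W_\theta(n)\asymp\rho Q^{1-k}$. For large $L$, the derivative (31) is at least $c\rho Q$ throughout $S$. A sufficiently large constant $C_1$ thus ensures $W_{\theta'}(n)\ge\rho Q^{1-k}$.

Since $1\le\rho\le Q$, formula (4) shows that both weights in (30) are at least $\exp(-C\rho s_L)$. Moreover, $L\|\theta-\theta'\|^2\le\rho s_L$ by (11). Hence

$$2e^{-Ms_L}\ge\tfrac12\exp(-C_2\eta Ms_L),$$

where $C_1$ and $C_2$ do not depend on $\eta$. Fix $\eta\le1/(2C_2)$. The last inequality is then false for large $L$, so (32) is impossible.

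Consequently, on each line parallel to the $a_k$ axis, every interval of length $\sqrt\rho\,Q^{-k}\le1$ meets $G$ in a set of diameter at most $C_1Q^{-k}$. Fubini's theorem gives $\mathrm{Leb}(G)\le C\rho^{-1/2}$, and (16) follows.

By Fatou's lemma, the set of $\theta\in S$ with $\mathcal E_L/s_L\to\infty$ has measure at most $CM^{-1/2}$ for every $M$, so it is null. Taking $M=\log^3L$ in (16), we also get

$$\sum_LL^{-1}\,\mathrm{Leb}\{\theta\in S:\mathcal E_L\ge s_L\log^3L\}<\infty.$$

For almost every $\theta$, the exceptional values of $L$ thus have a finite sum of reciprocals, and hence density zero.

(b) Given $\theta\in\Theta$, take $n$ from (24) with $x=x^\theta$ and $Q$ large. By (31), a change of $a_k$ by $O(1/Q)$ produces $\theta_0\in\Theta$ at which $W(n)$ vanishes and has a positive derivative in $a_k$.

Apply (30) to the two points obtained from $\theta_0$ by changing $a_k$ by $\pm L^{-1/2}$. For large $L$, one of them has $\Delta_L\ge c/\sqrt L$, where $c$ depends on $n$ and $\theta_0$ but not on $L$. Thus each open set $\bigcup_{L\ge M}\{\Delta_L>\eta_L/\sqrt L\}$ is dense in $\Theta$. Baire's theorem gives the claim.

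(c) With the same $n$, a change of $a_k$ by $O(1/Q)$ produces $\theta'\in\Theta$ at which the sign of $W(n)$ is reversed. By consistency at $\theta'$, for large $L$ the rule follows this reversed sign at $n$ with $\theta'$-probability at least $1/2$. Then (18) and (19) yield

$$\Delta_L(\theta)\ge\tfrac14\,w_\theta(n)\exp(-CL/Q^2).$$

Hence $\limsup\mathcal E_L(\theta)/L\le C/Q^2$, and $Q$ is arbitrarily large. ∎

## References

[1] M. Pawlak, M. Pabian, and D. Rzepka, "Bayes risk consistency of nonparametric classification rules for spike trains data," arXiv:2308.04796, 2023.

[2] A. Cholaquidis, L. Forzani, P. Llop, and L. Moreno, "On the classification problem for Poisson point processes," *J. Multivariate Anal.*, vol. 153, 2017.

[3] N. Glick, "Sample-based multinomial classification," *Biometrics*, vol. 29, 1973.

[4] V. Koltchinskii and O. Beznosova, "Exponential convergence rates in classification," in *Proc. COLT*, 2005.

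[5] J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *Ann. Statist.*, vol. 35, 2007.

[6] S. Hanneke and M. Xu, "Universal rates of ERM for agnostic learning," in *Proc. COLT*, 2025; arXiv:2506.14110.

[7] S. Hanneke and S. Moran, "A theory of universal agnostic learning," arXiv:2601.20961, 2026.

[8] S. G. Dani, "Divergent trajectories of flows on homogeneous spaces and Diophantine approximation," *J. Reine Angew. Math.*, vol. 359, 1985.

[9] D. Kleinbock, "Badly approximable systems of affine forms," *J. Number Theory*, vol. 79, 1999; arXiv:math/9808057.

[10] J. Marklof, "The $n$-point correlations between values of a linear form," *Ergodic Theory Dynam. Systems*, vol. 20, 2000.

[11] I. M. Johnstone and M. Raimondo, "Periodic boxcar deconvolution and Diophantine approximation," *Ann. Statist.*, vol. 32, 2004.

[12] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

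[13] L. Le Cam, "On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates," *Univ. California Publ. Statist.*, vol. 1, 1953.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[16] A. Baker, *Transcendental Number Theory*. Cambridge Univ. Press, 1975.

[17] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, vol. 296, 1993.

[18] Y. Bugeaud, *Approximation by Algebraic Numbers*. Cambridge Univ. Press, 2004.
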